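\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\regret}{\mathrm{regret}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}

\title{SPERNER-PROBE: THE MINIMAX REGRET OF\\ ONLINE LEARNING WITH COSTLY FEATURES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online probing is an adversarial prediction problem in which a learner buys some of $V$ costly features, predicts, and then sees the label. Over $T$ rounds, it competes with the best of $N$ predictors, each charged for the features it uses. The work that introduced the problem in 2013 proved a regret bound of order $\sqrt{2^VT\log N}$ and a lower bound of order $\sqrt{WT}$, where $W=\binom{V}{\lfloor V/2\rfloor}$. Later results on feedback graphs do not close this gap. We show that, for all $V$, $N\geq2$, and $T$, the minimax regret is, up to universal constants,
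\[
\min\Big\{T,\;\;T^{2/3}\log^{1/3}(e+N^3/T),\;\;\sqrt{TW\log(1+N/W)}\Big\}.
\]
When at most $n$ predictors share a feature set, we further show that the long-horizon minimax regret is $\Theta(\sqrt{TW\log(1+n)})$. In particular, one predictor on each of the $2^V$ feature sets costs $\Theta(\sqrt{WT})$, with no logarithmic factor. Our algorithm, \emph{Sperner-Probe}, builds on the subset updates and the Sperner-type counting recently used for stochastic feature acquisition. It combines them with a mixed-norm potential and a new inequality for the shadows of approximate antichains.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A predictor often has to pay for its inputs. A diagnosis requires laboratory tests, and a ranking system spends time on every signal it computes. Online probing~\cite{zolghadr} models this trade-off without statistical assumptions. In each round, the learner buys a set of features, predicts from their values, and pays for both the features and its error. We study the free-label version, in which the label is then revealed at no cost.

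For linear prediction with the squared loss, a few features per example suffice to estimate the loss of every predictor, and the dependence on the number of features $V$ is polynomial~\cite{zolghadr,css,fkk}. General classes have no such shortcut. Zolghadr et al.~\cite{zolghadr} obtained regret $\cO(\sqrt{2^VT\log N})$ for $N$ predictors by grouping the predictors according to their feature sets. They also proved a lower bound of order $\sqrt{WT}$, where $W\asymp2^V/\sqrt V$ is the number of sets of size $\lfloor V/2\rfloor$. The two bounds disagree in their dependence on both $V$ and $N$.

Online probing can be approached through feedback graphs~\cite{mannor,alon17}, since following one predictor reveals the losses of others. Chen et al.~\cite{chen} found the optimal regret for disjoint cliques. Their algorithm improves the logarithm in the bound above but retains the factor $2^V$. Eldowa et al.~\cite{eldowa} obtained $\cO(\sqrt{\alpha T\log(eN/\alpha)})$ for undirected graphs with independence number $\alpha$. However, the graph of online probing is directed, and the bounds for directed graphs contain further logarithms~\cite{alon15,zimmert,zhang}. The same holds for the all-horizon analysis in~\cite{kocak}. These logarithms matter here: when $N\geq W$, one extra factor of $\log N$ under the square root outweighs the whole difference between $2^V$ and $W$.

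Recently, Odeh et al.~\cite{odeh} studied feature acquisition for i.i.d.\ data from a parametric mixture under a global budget. They update every subset of the acquired set and use Sperner's theorem to count the sets that cannot inform one another, which replaces $2^V$ by $W$ in their analysis. We carry this idea to adversarial data and arbitrary predictors. Sperner's theorem alone is not enough for this purpose, because the poorly observed sets need not form an antichain. We show that, at each scale of observation probability, they form an approximate antichain, and we design the sampling rule so that the contributions of the scales decay geometrically.

This paper makes three contributions. First, we prove the regret bound $\cO(\sqrt{TW\log(1+N/W)})$, which improves the best bounds known to us by a factor of up to $V^{1/4}$. Second, we determine the minimax regret at every horizon, up to universal constants. The lower bound holds for learners that may buy any set and predict in any way. Finally, we prove a new Sperner-type inequality and use it to remove the remaining factor $\sqrt{\log V}$ for classes with few predictors per feature set. Consequently, the adversarial bandit whose feedback graph is the entire Boolean lattice has regret of the same order as a bandit on its middle layer.

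\section{Problem Formulation}
\label{sec:problem}

An instance consists of $V\geq1$ feature spaces, feature costs $c_v\geq0$, a loss function $\ell$, and a finite class $\cF$ of predictors. Each $f\in\cF$ has a feature set $S(f)\subseteq[V]$, and $f(X)$ depends only on $X_{S(f)}$. We write $c(S):=\sum_{v\in S}c_v$. The learner knows the instance and the horizon $T$.

An adversary fixes examples $(X_1,Y_1),\ldots,(X_T,Y_T)$ in advance. In round $t$, the learner buys a set $S_t\subseteq[V]$, observes $X_{t,S_t}$, outputs a prediction $\widehat Y_t$, and observes $Y_t$. The charged loss of a predictor is
\begin{equation}
g_t(f):=\ell(f(X_t),Y_t)+c(S(f)).
\end{equation}
The learner can compute $g_t(f)$ whenever $S(f)\subseteq S_t$. Its regret is
\begin{equation}
\regret(T):=\E\sum_{t=1}^T\big[\ell(\widehat Y_t,Y_t)+c(S_t)\big]-\min_{f\in\cF}\sum_{t=1}^Tg_t(f).
\end{equation}
The \emph{value} of an instance is the infimum over randomized learners of the supremum of the regret over example sequences.

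Logarithms are natural, and $\cO$, $\Omega$, $\Theta$, and $\asymp$ hide universal constants only. We let $V_0$ denote a sufficiently large universal constant. Define
\begin{equation}
W:=\binom{V}{\lfloor V/2\rfloor},\qquad \Gamma:=\frac{2^V}{W}.
\end{equation}
Standard estimates of the central binomial coefficient give $2\leq\Gamma\leq2\sqrt V$.

\section{Proposed Method}
\label{sec:method}

\emph{Sperner-Probe} samples a predictor from the gradient of a potential and updates the subsets of the purchased set. We begin with the counting bounds that guide the choice of potential.

\subsection{Sperner-type bounds}

A \emph{random chain} from a set $R$ adds the elements of $[V]\setminus R$ one at a time, in uniformly random order. A random chain from $\varnothing$ passes through any given set with probability at least $1/W$, as in Lubell's proof of Sperner's theorem~\cite{lubell}. The first lemma is a crude form of known bounds on fork-free families~\cite{debonis}.

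\begin{lemma}[Approximate antichains]\label{lem:fork}
If every member of $\cA\subseteq2^{[V]}$ has at most $\Delta$ proper supersets in $\cA$, then $|\cA|\leq(9+8\Delta/V)W$.
\end{lemma}
\begin{proof}
By Chebyshev's inequality, at most $4\cdot2^V/V\leq8W$ sets have size above $3V/4$. Let $\cA'$ contain the other members of $\cA$, and let $J$ count those on a random chain from $\varnothing$. Given that the chain contains $S\in\cA'$, it contains a fixed proper superset $S'\in\cA'$ with probability $\binom{V-|S|}{|S'|-|S|}^{-1}\leq4/V$. Hence
\[
(\E J)^2-\E J\leq\E[J(J-1)]\leq(8\Delta/V)\,\E J,
\]
and $|\cA'|/W\leq\E J\leq1+8\Delta/V$.
\end{proof}

It follows that observation probabilities spread over a factor of $\Gamma$ contribute only $\cO(W)$ to the variance of importance weighting.

\begin{lemma}[Variance of one scale]\label{lem:shell}
Let $q$ be a distribution on $2^{[V]}$, and let $P_S:=\sum_{S'\supseteq S}q_{S'}$. For every $s>0$,
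\begin{equation}
\sum_{S:\;s/\Gamma<P_S\leq s}\frac{q_S}{P_S}\leq42W.
\end{equation}
\end{lemma}
\begin{proof}
The terms that are at most $1/\Gamma$ sum to at most $2^V/\Gamma=W$. Each remaining set has $q_S>s/\Gamma^2$ and $P_S\leq s$, so it has fewer than $\Gamma^2\leq4V$ supersets among the remaining sets. By Lemma~\ref{lem:fork}, at most $41W$ terms remain, and each is at most one.
\end{proof}

The next lemma limits how thinly an approximate antichain can spread over its lower neighbors. With exponent $1$, it would follow from Lemma~\ref{lem:fork}. Our application needs an exponent strictly below $1$.

\begin{lemma}[Shadow inequality]\label{lem:star}
Let $V\geq V_0$. Suppose that every member of $\cA\subseteq2^{[V]}$ has size at most $3V/4$ and at most $V^{3/4}$ proper supersets in $\cA$. Let $d_\cA(R):=|\{v\notin R:R\cup\{v\}\in\cA\}|/V$. Then
\begin{equation}
\sum_{R\subseteq[V]}d_\cA(R)^{2/3}=\cO(W).
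\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:two}. A related phenomenon was established by Gunby et al.~\cite{gunby}, who showed that an antichain which is also an error-correcting code must be much smaller than $W$.

\subsection{Acquisition policy and block potential}
\label{sec:policy}

The policy has parameters $a,b,r,\rho\geq1$ and $\gamma\in[0,1]$. It also uses a multiset $\cB$ of nonempty subsets of $\cF$, called \emph{blocks}, which cover $\cF$ and satisfy
\begin{equation}
|B|\leq be^r\quad\text{for all }B\in\cB,\qquad|\cB|\leq ae^{2\rho}.
\label{eq:admissible}
\end{equation}
Set $D:=\sqrt{raT}$. For $z\in(0,\infty)^\cF$, define
\begin{equation}
\xi_f:=\frac{D}{z_f},\qquad
\mu_B:=\Big(\frac1b\sum_{f\in B}\xi_f^r\Big)^{1/r},\qquad
\Phi(z):=\frac{D}{a\rho}\sum_{B\in\cB}\mu_B^\rho .
\end{equation}
Let $G_{t-1}\in[0,\infty)^\cF$ be the vector of cumulative loss estimates, with $G_0=0$. In round $t$, the learner finds a minimizer $\lambda_t$ in
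\begin{equation}
\Psi(G_{t-1}):=\min_{\lambda>-\min_fG_{t-1}(f)}\big\{\lambda+\Phi(G_{t-1}+\lambda\one)\big\}.
\label{eq:psi}
\end{equation}
A minimizer exists because the objective diverges at both ends of the interval. At $z=G_{t-1}+\lambda_t\one$, let
\begin{equation}
p_{B,f}:=\frac{\mu_B^{\rho-r}\xi_f^{r+1}}{ab}\quad(f\in B),\qquad
p_f:=\sum_{B\ni f}p_{B,f}=-\frac{\partial\Phi}{\partial z_f}.
\label{eq:p}
\end{equation}
The first-order condition in~\eqref{eq:psi} gives $\sum_fp_f=1$. The learner draws $f_t\sim p$. Independently, with probability $\gamma$ it buys $S_t=[V]$, and otherwise it buys $S_t=S(f_t)$. It predicts $f_t(X_t)$. We omit the round index from $\xi$, $\mu$, and $p$.

With singleton blocks, this is the polynomial potential of~\cite{audibert}, whose exponent we tune as in~\cite{eldowa}. Different regularization within and across cliques was used in~\cite{chen,erez}. We use two choices of blocks.

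\subsubsection{Flat blocks: Classes of bounded size}
\label{sec:flat}

Suppose $|\cF|\leq N$. We take $b=1$ and one of three configurations.
\begin{itemize}
\item[(i)] For $N<W$, use singleton blocks, $a=N$, $r=\rho=1$, and $\gamma=0$.
\item[(ii)] For a chosen $a\in[1,N]$, use singleton blocks, $r=\rho=\log(eN/a)$, and $\gamma=1/a$.
\item[(iii)] For $N\geq W$, split the predictors on each feature set into as few blocks of size at most $\lceil N/2^V\rceil$ as possible. Use $a=W$, $r=\log(eN/W)$, $\rho=\min\{r,\log(e\Gamma)\}$, and $\gamma=0$.
\end{itemize}
In (iii), there are at most $\min\{N,2^{V+1}\}\leq We^\rho$ blocks. Thus, all three configurations satisfy~\eqref{eq:admissible}.

\subsubsection{Star blocks: Few predictors per feature set}
\label{sec:stars}

Suppose that at most $n$ predictors share a feature set, that $V\geq V_0$, and that $6+\log n\leq\log V$.

\begin{definition}[Star blocks]
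A set $S$ is \emph{central} if $\big||S|-V/2\big|\leq V^{3/4}/2$. The \emph{star} of $R\subseteq[V]$ consists of the predictors whose feature set is central and has the form $R\cup\{v\}$ with $v\notin R$. The multiset $\cB$ contains the star of every $R$ and, for every noncentral $S$, $V$ copies of $\{f:S(f)=S\}$. Empty blocks are discarded.
\end{definition}

We take $a=W$, $b=V$, $r=6+\log n$, $\rho=\log V$, and $\gamma=0$. Condition~\eqref{eq:admissible} holds because $|B|\leq Vn$ and $|\cB|\leq(V+1)2^V\leq V^2W$. Since $\rho\geq r$, the policy shifts weight quickly between stars and slowly within a star.

\subsection{Loss estimates from subset feedback}

A set $S$ is \emph{updated} in round $t$ if $S\subseteq S_t$ and $|S_t\setminus S|\leq h$. For flat blocks, we take $h=V$, which updates all subsets as in~\cite{odeh}. For star blocks, we take $h=V^{3/4}$, so that one purchase updates only a small part of any star. Let $P_S$ be the conditional probability, given the past, that $S$ is updated, and let $q_S:=\sum_{f:S(f)=S}p_f$. In every configuration, $P_S\geq\max\{q_S,\gamma\}$. The learner sets
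\begin{equation}
\widehat g_t(f):=\frac{g_t(f)\,\one\{S(f)\text{ is updated}\}}{P_{S(f)}},\qquad G_t:=G_{t-1}+\widehat g_t .
\end{equation}
These estimates are nonnegative and conditionally unbiased.

\section{Regret Analysis}
\label{sec:regret}

\begin{assumption}\label{as:bounded}
The loss $\ell$ takes values in $[0,1]$, and $c([V])\leq1$.
\end{assumption}

Let $\mathfrak R_T(V,N)$ be the supremum of the value over instances with $V$ features and at most $N$ predictors that satisfy Assumption~\ref{as:bounded}.

\begin{theorem}\label{thm:one}
For all integers $V\geq1$, $N\geq2$, and $T\geq1$,
\begin{equation}
\mathfrak R_T(V,N)\asymp\min\Big\{T,\;\;T^{2/3}\log^{1/3}\Big(e+\frac{N^3}{T}\Big),\;\;\sqrt{TW\log\Big(1+\frac NW\Big)}\Big\}.
\label{eq:rate}
\end{equation}
Sperner-Probe with flat blocks attains the upper bound. The lower bound holds for binary classification with the zero-one loss.
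\end{theorem}
\begin{proof}[Proof sketch]
In configuration (iii), the effective learning rate of a predictor on $S$ is $\cO\big((r/D)(WP_S)^{1/(\rho+1)}\big)$. This bound drops by a constant factor whenever $P_S$ drops by a factor of $\Gamma$. By Lemma~\ref{lem:shell}, the variance is therefore a geometric series whose first term is $\cO(W)$. Occasional purchases of all features give the middle term of~\eqref{eq:rate}. For the lower bound, each set in the middle layer carries signals that can be decoded only from the whole set, and one signal is slightly more accurate than the others. Appendix~\ref{app:one} gives the full proof.
\end{proof}

For one predictor on every feature set, Theorem~\ref{thm:one} gives $\cO(\sqrt{WT\log(2V)})$. The logarithm is necessary for some classes of size $2^V$, but it can be removed for this one.

\begin{theorem}\label{thm:two}
Suppose Assumption~\ref{as:bounded} holds and at most $n\geq1$ predictors share any feature set. Then, for every $T$, a configuration of Sperner-Probe satisfies
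\begin{equation}
\regret(T)=\cO\Big(\sqrt{TW\log(1+n)}\Big).
\end{equation}
For all $V$, $n$, and $T\geq W^3\log(1+n)$, some such instance has value $\Omega(\sqrt{TW\log(1+n)})$.
\end{theorem}
\begin{proof}[Proof sketch]
The outer exponent $\rho=\log V$ keeps the initial potential at $\cO(D)$. It adds little variance because a round updates few sets in each star. Within a star, some predictors can have large learning rates, but a moment of these rates is bounded. H\"older's inequality then reduces the variance to the sum in Lemma~\ref{lem:star}. Appendix~\ref{app:two} gives the full proof.
\end{proof}

\section{Comparison with Existing Bounds}
\label{sec:comparison}

Table~\ref{tab:bounds} evaluates the bounds for classes with $n$ predictors on every feature set. Here $N=n2^V$, and the independence number of the feedback graph is $W$. Even a directed-graph bound of order $\sqrt{WT}\log(eN/W)$, the natural counterpart of~\cite{eldowa}, would give $\log V$ and $V$ in the last two columns.

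\begin{table}[h]
\centering
\caption{Regret upper bounds. The last two columns give their order after division by $\sqrt{WT}$. The last row is tight for $T\geq W^3\log(1+n)$.}
\label{tab:bounds}
\begin{tabular}{llcc}
\toprule
Method & Bound & $n=1$ & $n=2^V$\\
\midrule
Online probing~\cite{zolghadr} & $\sqrt{2^VT\log N}$ & $V^{3/4}$ & $V^{3/4}$\\
Clique cover~\cite{chen} & $\sqrt{2^VT\log(1+n)}$ & $V^{1/4}$ & $V^{3/4}$\\
Directed graphs~\cite{alon15} & $\sqrt{WT}\log(NT)$ & $V+\log T$ & $V+\log T$\\
Directed graphs~\cite{zimmert} & $\sqrt{WT\log^3N}$ & $V^{3/2}$ & $V^{3/2}$\\
Sperner-Probe (Theorem~\ref{thm:two}) & $\sqrt{WT\log(1+n)}$ & $1$ & $V^{1/2}$\\
\bottomrule
\end{tabular}
\end{table}

The improvement extends to infinite classes through the covering argument of~\cite{zolghadr}. Suppose the loss is $1$-Lipschitz in the prediction, and the predictors on each feature set have a uniform $\delta$-cover of size $n$. Applying Theorem~\ref{thm:two} to the cover gives regret $\cO(\delta T+\sqrt{TW\log(1+n)})$.

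\section{Conclusion}
\label{sec:conclusion}

We determined the minimax regret of free-label online probing for finite classes, up to universal constants and at every horizon. At long horizons, the dependence on the features is exactly the Sperner number $W$. The rates are worst-case over costs and classes, concern expected regret against an oblivious adversary, and have constants that we did not optimize. A natural next step is to find the rate for each fixed cost vector and each assignment of predictors to feature sets.

\appendix

\section{Proof of Theorem~\ref{thm:one}}
\label{app:one}

\paragraph*{Potential Inequality}
We start with a bound that applies to both choices of blocks.

\begin{lemma}\label{lem:potential}
Under Assumption~\ref{as:bounded} and condition~\eqref{eq:admissible},
\begin{equation}
\regret(T)\leq\gamma T+22D+\frac1D\sum_{t=1}^T\E\big[U_t+\one\{\rho>r\}U'_t\big],
\end{equation}
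where
\begin{equation}
U_t:=2(r+1)\sum_f\frac{p_f\xi_f}{P_{S(f)}},\qquad
U'_t:=\frac{\rho}{2a}\sum_B\mu_B^{\rho-2r}\Big(\frac1b\sum_{f\in B}\xi_f^{r+1}\widehat g_t(f)\Big)^2 .
\end{equation}
\end{lemma}
\begin{proof}
Fix a round, and let $w_f:=\xi_f\widehat g_t(f)/D\geq0$. Passing from $z$ to $z+\widehat g_t$ multiplies $\mu_B^r$ by $1-\delta_B$, where
\[
\delta_B:=\frac{1}{b\mu_B^r}\sum_{f\in B}\xi_f^r\big(1-(1+w_f)^{-r}\big)\in[0,1).
\]
With $\kappa:=\rho/r$, we have
\begin{equation}
(1-\delta_B)^\kappa\leq1-\kappa\delta_B+\one\{\kappa>1\}\,\kappa^2\delta_B^2/2 .
\label{eq:outer}
\end{equation}
This follows from concavity when $\kappa\leq1$, and from $(1-\delta_B)^\kappa\leq e^{-\kappa\delta_B}$ otherwise. For $w\geq0$,
\[
rw-r(r+1)w^2/2\leq1-(1+w)^{-r}\leq rw .
\]
Use the left inequality in the linear term of~\eqref{eq:outer} and the right one in the quadratic term. Multiplying by $D\mu_B^\rho/(a\rho)$ and summing over blocks gives
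\begin{equation}
\Phi(z+\widehat g_t)-\Phi(z)\leq-\langle p,\widehat g_t\rangle+\frac{r+1}{2D}\sum_fp_f\xi_f\widehat g_t(f)^2+\one\{\rho>r\}\frac{U'_t}{D}.
\label{eq:step}
\end{equation}
Since $\lambda_t$ is feasible for $\Psi(G_t)$, the left side is at least $\Psi(G_t)-\Psi(G_{t-1})$.

By definition, $\Psi(G_T)\geq-\min_fG_T(f)$. At $G_0=0$, the choice $\lambda=e^3D$ gives $\mu_B\leq e^{-2}$ and $\Phi\leq D$ by~\eqref{eq:admissible}, so $\Psi(0)\leq22D$. Now sum~\eqref{eq:step} over $t$ and take expectations. Given the past, $\widehat g_t(f)$ has mean $g_t(f)$ and second moment at most $4/P_{S(f)}$. The learner's conditional expected payment is at most $\langle p,g_t\rangle+\gamma$, and the claim follows.
\end{proof}

We write $\beta:=1/(\rho+1)\leq1/2$. For any collection of at most $e^r$ predictors, the power mean inequality gives
\begin{equation}
\sum_f\xi_f^{r+1}\geq e^{-1}\Big(\sum_f\xi_f^r\Big)^{(r+1)/r}.
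\label{eq:power}
\end{equation}

\paragraph*{Variance with Flat Blocks}
Sums over $S$ in this step are restricted to sets that carry a predictor. Consider a block $B$ whose predictors use $S$. By~\eqref{eq:p} and~\eqref{eq:power}, $q_S\geq\mu_B^{\rho+1}/(ea)$. Hence $\xi_f\leq\mu_B\leq2(aq_S)^\beta$ for $f\in B$, and
\[
U_t\leq8rQ,\qquad Q:=\sum_S\frac{q_S(aq_S)^\beta}{P_S}.
\]
We claim that $Q=\cO(a)$. In configuration (i), at most $N$ sets carry a predictor, so $Q\leq\sum_S\sqrt{Nq_S}\leq N$. In any configuration, the sets with $P_S\geq1/a$ contribute at most $\sum_Sq_S\,a\,(aP_S)^{\beta-1}\leq a$, where the sum is over those sets. This settles (ii).

In (iii), we have $\Gamma^\beta\geq\exp\big(\frac{\log\Gamma}{2+\log\Gamma}\big)\geq5/4$. Applying Lemma~\ref{lem:shell} with $s=\Gamma^{-k}/W$ for $k\geq0$ gives
\[
Q\leq W+42W\sum_{k\geq0}\Gamma^{-k\beta}\leq211W .
\]
Since $\rho\leq r$ and $D=\sqrt{raT}$, Lemma~\ref{lem:potential} yields, in all three configurations,
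\begin{equation}
\regret(T)\leq\gamma T+\cO(\sqrt{raT}).
\label{eq:flat}
\end{equation}

\paragraph*{Overall Upper Bound}
The regret is always at most $2T$. By~\eqref{eq:flat}, configurations (i) and (iii) give the third term of~\eqref{eq:rate}. For the second term, let $\Lambda:=\log(e+N^3/T)$. If $T\leq\Lambda$, this term is at least $T$. If $T\geq N^3$, it is at least $\sqrt{NT}$, and hence at least the third term. Otherwise, use (ii) with $a=(T/\Lambda)^{1/3}\in[1,N]$. Then $r\leq2\Lambda$, and~\eqref{eq:flat} is $\cO(T^{2/3}\Lambda^{1/3})$.

\paragraph*{Hard Instance}
As in~\cite{zolghadr}, the lower bound is based on the middle layer. For learners restricted to following predictors, its long-horizon form corresponds to the clique lower bound in~\cite{chen}, which also compares a null model with a mixture of alternatives. We give a direct proof that allows arbitrary purchases, predictions, and horizons.

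Let $k:=\lceil V/2\rceil$, and place $n$ predictors on each of the $W$ sets of size $k$. Every feature costs $1/(8V)$. Labels and predictions lie in $\{\pm1\}$, and the loss is the zero-one loss. Rounds are independent. In each round, $Y_t$ is uniform, and an independent fair coin declares the round \emph{easy} or \emph{hard}. Each predictor has a signal $\sigma_{t,f}\in\{\pm1\}$:
\begin{itemize}
\item In an easy round, every signal equals $Y_t$.
\item In a hard round under $\Pb_0$, the signals are uniform and independent of each other and of $Y_t$.
\item Under $\Pb_f$, the only change is that $\sigma_{t,f}=Y_t$ with probability $1/2+\varepsilon$ in hard rounds.
\end{itemize}
Each signal $\sigma_{t,f}$ is split into $k$ signs, indexed by $S(f)$ and drawn uniformly subject to having product $\sigma_{t,f}$. These draws are independent across predictors. Feature $v$ lists all the signs indexed by $v$, and predictor $f$ outputs the product of its signs. A purchase that contains $S(f)$ reveals $\sigma_{t,f}$. For any other purchase, the observed signs of $f$ are independent uniform noise.

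Fix a learner whose regret is at most $R>0$ on every sequence. Its expected regret against any fixed predictor is then at most $R$ under each of these laws. Let $\cH_t$ contain its random seed, its observations, and the easy/hard indicators through round $t$. Then $S_t$ is $\cH_{t-1}$-measurable. Define
\[
j_t:=\max\{|S_t|-k,0\},\qquad
\alpha_{t,f}:=\E_0\big[\widehat Y_t\sigma_{t,f}\mid\cH_{t-1},\text{ round $t$ is hard}\big].
\]
We have $\alpha_{t,f}=0$ unless $S(f)\subseteq S_t$, and Bessel's inequality gives
\begin{equation}
\sum_f\alpha_{t,f}^2\leq1.
\label{eq:bessel}
\end{equation}

A hard round has density $1+2\varepsilon Y_t\sigma_{t,f}$ under $\Pb_f$ relative to $\Pb_0$. In such a round, the learner therefore errs with conditional probability $1/2-\varepsilon\alpha_{t,f}$ under $\Pb_f$. If $|S_t|<k$, its overall conditional error probability is $1/2$. Predictor $f$ has error probability $1/4-\varepsilon/2$ and cost $k/(8V)\leq1/8$. Thus, for every purchase, the conditional expected regret against $f$ is at least
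\[
\frac{\varepsilon}{2}(1-\alpha_{t,f})+\frac{j_t}{8V}\quad\text{under }\Pb_f,
\qquad\text{and at least}\qquad\frac{j_t}{8V}\quad\text{under }\Pb_0.
\]
The two lemmas below are immediate if $R\geq T/16$. Otherwise, set $\varepsilon:=8R/T<1/2$. For every $f$, we obtain
\begin{equation}
\frac1T\sum_t\E_f\alpha_{t,f}\geq\frac34,\qquad
\E_f\sum_tj_t\leq8VR,\qquad\E_0\sum_tj_t\leq8VR.
\label{eq:necessary}
\end{equation}
The likelihood ratio of $\Pb_f$ to $\Pb_0$ on $\cH_t$ is
\[
Z_{f,t}:=\prod_{s\leq t:\;S(f)\subseteq S_s,\;s\text{ hard}}(1+2\varepsilon Y_s\sigma_{s,f}).
\]

\paragraph*{Information Bounds}
The first bound measures the cost of finding a predictor within one feature set.

\begin{lemma}\label{lem:within}
If $n\geq8^4$, then $R=\Omega\big(\min\{T,\,(T^2\log n)^{1/3},\,\sqrt{TW\log n}\}\big)$.
\end{lemma}
\begin{proof}
The sequence $\binom{k+j}{k}$ is convex in $j$, and it equals $1$ at $j=0$ and $W$ at $j=\lfloor V/2\rfloor$. Hence $S_t$ contains at most $1+3j_tW/V$ sets of size $k$. By~\eqref{eq:necessary}, there is a set $S$ of size $k$ whose count $J_t:=|\{s\leq t:S\subseteq S_s\}|$ satisfies
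\[
\E_0J_T\leq T/W+24R.
\]
Let $H:=(\log n)/(4\varepsilon^2)$, and let $\tau$ be the last $t\in\{0,\ldots,T\}$ with $J_t\leq H$. This is a stopping time because $J_{t+1}$ is $\cH_t$-measurable.

Consider the $n$ predictors on $S$. Under $\Pb_0$, both $Z_{f,t}^2(1+2\varepsilon^2)^{-J_t}$ and $Z_{f,t}Z_{f',t}$, for $f\neq f'$, are martingales. Therefore, $\E_0Z_{f,\tau}^2\leq e^{2\varepsilon^2H}=\sqrt n$, and $\bar Z:=\frac1n\sum_fZ_{f,\tau}$ has mean one and variance at most $n^{-1/2}$. By a change of measure, the Cauchy--Schwarz inequality, and~\eqref{eq:bessel},
\begin{align*}
\frac1n\sum_f\E_f\alpha_{t,f}
&\leq\E_0\big[\bar Z\,\one\{\tau<T\}\big]+\frac1n\sum_f\E_0\big[Z_{f,\tau}|\alpha_{t,f}|\big]\\
&\leq\Pb_0(J_T>H)+2n^{-1/4}\leq\frac{\E_0J_T}{H}+\frac14 .
\end{align*}
Averaging over $t$ and using~\eqref{eq:necessary} gives $\E_0J_T\geq H/2$. Thus $T/W+24R\geq T^2\log n/(512R^2)$, which proves the claim.
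\end{proof}

The second bound measures the cost of finding the feature set.

\begin{lemma}\label{lem:across}
If $n=1$, $V\geq V_0$, and $256\leq\theta\leq W^{1/4}$, then
\[
R=\Omega\Big(\min\big\{T,\,(T^2\log\theta)^{1/3},\,\sqrt{TW(\log\theta)/\theta}\big\}\Big).
\]
\end{lemma}
\begin{proof}
Let $\tau_f$ be the first $t$ with $Z_{f,t}\geq\theta$, or $T$ if there is none. Let $K_f:=\E_f\log Z_{f,\tau_f}$ be the Kullback--Leibler divergence of the stopped histories. Since $\log(1+x)\leq x$,
\[
K_f\leq2\varepsilon^2\sum_t\Pb_f\big(t\leq\tau_f,\;S(f)\subseteq S_t\big).
\]
Rounds with $j_t>V/8$ contribute at most $64R$ to the sum, by~\eqref{eq:necessary}. For the other rounds, we change measure, using $Z_{f,t-1}<\theta$ on $\{t\leq\tau_f\}$. After averaging over $f$, round $t$ contributes at most
\[
\frac\theta W\,\E_0\Big[\binom{k+j_t}{k}\one\{j_t\leq V/8\}\Big]\leq\frac\theta W+\frac{\E_0j_t}{V}.
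\]
Here, for $j_t\geq1$, we used $W^{-3/4}2^{k+V/8}\leq1/V$, which holds for $V\geq V_0$. Consequently,
\begin{equation}
\bar K:=\frac1W\sum_fK_f\leq2\varepsilon^2\Big(\frac{\theta T}{W}+72R\Big).
\label{eq:kl}
\end{equation}

The event $A_f:=\{Z_{f,\tau_f}\geq\theta\}$ has $\Pb_0$-probability at most $1/\theta$. The data-processing inequality then gives $\Pb_f(A_f)\leq(K_f+\log2)/\log\theta$. Outside $A_f$, we have $Z_{f,T}<\theta$. Using~\eqref{eq:bessel},
\[
\frac1W\sum_f\E_f\alpha_{t,f}\leq\frac{\bar K+\log2}{\log\theta}+\frac{\theta}{\sqrt W}\leq\frac{\bar K}{\log\theta}+\frac14 .
\]
By~\eqref{eq:necessary}, $\bar K\geq\frac12\log\theta$. Substituting $\varepsilon=8R/T$ into~\eqref{eq:kl} proves the claim.
\end{proof}

\paragraph*{Overall Lower Bound}
We may assume $N\geq W$. Otherwise, keep the largest number of features whose Sperner number $W'$ is at most $N$, and make the other features constant and free. One additional feature at most doubles the Sperner number, so $W'>N/2$. The right side of~\eqref{eq:rate} then changes only by a constant factor.

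Let $n:=\lfloor N/W\rfloor$ and $L:=\log(1+n)$. We first show that some instance has value
\begin{equation}
\Omega\Big(\min\big\{T,\,(T^2L)^{1/3},\,\sqrt{TWL}\big\}\Big).
\label{eq:basic}
\end{equation}
If $n\geq8^4$, this is Lemma~\ref{lem:within}. If $n<8^4$ and $V\geq V_0$, use one predictor per set and Lemma~\ref{lem:across} with $\theta=256$. In the remaining case, $WL=\cO(1)$. Take zero costs, uniform labels, and the two constant predictors, assigned to the sets $\varnothing$ and $\{1\}$. Every learner then has expected regret $\frac12\E|\sum_tY_t|=\Omega(\sqrt T)$.

Now let $\Lambda_0:=\log(e+W^3/T)$, so that $\Lambda\leq\Lambda_0+3L$. Fix a large universal constant $C_0$. If $\Lambda_0\leq C_0L$, then~\eqref{eq:basic} implies the lower bound in~\eqref{eq:rate}. Otherwise, $\Lambda=\cO(\Lambda_0)$ and $\Lambda_0>C_0\log2$. For $C_0$ large enough, this ensures $V\geq V_0$ and
\[
\theta:=(W^3/T)^{1/12}\in[256,W^{1/4}],\qquad\log\theta\asymp\Lambda_0 .
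\]
Since $W=T^{1/3}\theta^4$, the third term in Lemma~\ref{lem:across} is at least the second. That lemma gives $\Omega(\min\{T,(T^2\Lambda)^{1/3}\})$, which completes the proof.\qed

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\paragraph*{Shadow Inequality}
We first prove Lemma~\ref{lem:star}. The idea is that each visit of a random chain to the shadow of $\cA$ marks new coordinates. Once the chain adds a marked coordinate, it lies above a member of $\cA$ and is unlikely to return to the shadow.

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Fix an integer $1\leq m\leq V$, and let $\cG:=\{R:d_\cA(R)\geq m/V\}$. We show that
\begin{equation}
|\cG|\leq20W\sqrt{V/m}.
\label{eq:weak}
\end{equation}
Summing over powers of two $m\leq V$ then gives
\[
\sum_Rd_\cA(R)^{2/3}\leq20W\sum_m(2m/V)^{2/3}(V/m)^{1/2}=\cO(W).
\]

For $S\in\cA$, let $\pi_j(S)$ be the fraction of its supersets of size $|S|+j$ that belong to $\cA$. If $\pi_j(S)>0$, then $V-|S|-j\geq V/4\geq3$. Thus, for $j_0\in\{1,3\}$,
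\begin{equation}
\sum_{j\geq j_0}\pi_j(S)\leq V^{3/4}\binom{V-|S|}{j_0}^{-1}=\cO(V^{3/4-j_0}).
\label{eq:pi}
\end{equation}
For each $R\in\cG$, fix a set $I(R)$ of exactly $m$ elements $v\notin R$ with $R\cup\{v\}\in\cA$. Run a random chain from an arbitrary set, and call its successive members of $\cG$ the \emph{visits} $R^1\subset R^2\subset\cdots$.

Condition on the chain up to a visit $R$. Fix $v\in I(R)$, put $S:=R\cup\{v\}$, and let $R_j$ be the set reached $j$ steps after $R$. We use two estimates.
\begin{itemize}
\item[(a)] Given $v\notin R_j$, the set $R_j\cup\{v\}$ is a uniform superset of $S$ of size $|S|+j$. By~\eqref{eq:pi}, the expected number of later visits $R'$ with $v\in I(R')$ is $\cO(V^{-1/4})$.
\item[(b)] Given $v\in R_j$, the set $R_{j+1}$ is a uniform superset of $S$ of size $|S|+j$. If $R_j\in\cG$, the next set lies in $\cA$ with probability at least $m/V$. Hence $\Pb(v\in R_j,\,R_j\in\cG)\leq(V/m)\pi_j(S)$. By~\eqref{eq:pi}, the probability that some visit at least three steps after $R$ contains $v$ is $\cO(V^{-5/4}/m)$.
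\end{itemize}

Let $k:=\lceil4\sqrt{V/m}\rceil$, so that $4\leq k\leq5\sqrt{V/m}$. When there are at least $k$ visits, let $I:=I(R^1)\cup\cdots\cup I(R^k)$. If there are at least $2k$ visits, one of the following events occurs.
\begin{enumerate}
\item $|I|<km/2$. The deficit $km-|I|$ is at most the number of triples $(i,i',v)$ with $i<i'\leq k$ and $v\in I(R^i)\cap I(R^{i'})$. By (a) and Markov's inequality, this event has probability $\cO(V^{-1/4})$.
\item $|I|\geq km/2$, and the set reached $k$ steps after $R^k$ is disjoint from $I$. While the chain is disjoint from $I$, each step adds an element of $I$ with probability at least $|I|/V$. This event has probability at most $e^{-k^2m/(2V)}\leq e^{-8}$.
\item $R^{2k}$ meets $I$. This visit occurs at least $k\geq3$ steps after each of $R^1,\ldots,R^k$. By (b) and a union bound, this event has probability $\cO(kV^{-5/4})=\cO(V^{-3/4})$.
\end{enumerate}
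For $V\geq V_0$, the probability of at least $2k$ visits is therefore at most $1/2$, from any starting set. By the strong Markov property, the probability of at least $2ki$ visits is at most $2^{-i}$. The expected number of visits is thus at most $4k$. From $\varnothing$, it is at least $|\cG|/W$, which proves~\eqref{eq:weak}.
\end{proof}

\paragraph*{Reduction to Star Blocks}
If $V<V_0$ or $6+\log n>\log V$, then $\log(1+n\Gamma)=\cO(\log(1+n))$, and Theorem~\ref{thm:one} with $N=n2^V$ gives the upper bound. Otherwise, we use the configuration of Section~\ref{sec:stars}, in which $\rho\geq r\geq6$.

From now on, $S$ ranges over feature sets that carry a predictor. We write $S\in B$ when the predictors on $S$ belong to $B$. Each block contains at most $V$ sets, and each set belongs to at least $V/4$ blocks, counted with multiplicity. For a fixed round, define
\[
m_S:=\sum_{f:S(f)=S}\xi_f^r,\qquad\omega_{B,S}:=\frac{m_S}{\mu_B^r},\qquad\phi_S:=\frac{q_S}{P_S}\leq1 .
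\]
Then $\sum_{S\in B}\omega_{B,S}=V$ and $\xi_f\leq m_{S(f)}^{1/r}$.

\paragraph*{Variance across Stars}
If a set $R\cup\{v\}$ in the star of $R$ is updated, then $v\in S_t\setminus R$ and $|S_t\setminus R|\leq h+1$. Hence at most $2h$ sets of any block are updated. By H\"older's inequality,
\[
\sum_{f\in B:\;S(f)\text{ updated}}\xi_f^r\,\omega_{B,S(f)}^{-1/6}
=\mu_B^r\sum_{S\in B\text{ updated}}\omega_{B,S}^{5/6}
\leq\mu_B^r(2h)^{1/6}V^{5/6}.
\]
Applying the Cauchy--Schwarz inequality inside $U'_t$ gives
\[
U'_t\leq\frac\rho2\Big(\frac{2h}{V}\Big)^{1/6}\sum_B\sum_{f\in B}p_{B,f}\,\xi_f\,\omega_{B,S(f)}^{1/6}\,\widehat g_t(f)^2 .
\]
Here $\rho(2h/V)^{1/6}=2^{1/6}V^{-1/24}\log V\leq10$.

For fixed $f$, the weight $p_{B,f}$ is nondecreasing in $\mu_B$, whereas $\omega_{B,S(f)}$ is decreasing in $\mu_B$. Chebyshev's sum inequality therefore yields
\[
\sum_{B\ni f}p_{B,f}\,\omega_{B,S(f)}^{1/6}\leq p_f\operatorname*{avg}_{B\ni f}\omega_{B,S(f)}^{1/6},
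\]
where $\operatorname{avg}$ is the uniform average. The conditional second moment of $\widehat g_t(f)$ is at most $4/P_{S(f)}$, and $\max\{2(r+1),20\}\leq4r$. Thus, the conditional expectation of $U_t+U'_t$ is at most $4rQ^*$, where
\begin{equation}
Q^*:=\sum_S\phi_S\operatorname*{avg}_{B\ni S}\Big[m_S^{1/r}\big(1+\omega_{B,S}^{1/6}\big)\Big].
\end{equation}
It remains to prove that $Q^*=\cO(W)$.

\paragraph*{Learning Rates within a Star}
For a family $\cC$ of sets and a block $B$ that meets it, define
\[
\bar\mu_B:=\Big(\frac1V\sum_{S\in B\cap\cC}m_S\Big)^{1/r}\leq\mu_B,\qquad
\bar\omega_{B,S}:=\frac{m_S}{\bar\mu_B^r}\geq\omega_{B,S}.
\]
Then $\sum_{S\in B\cap\cC}\bar\omega_{B,S}=V$. Since $r\geq6$, every $S\in B\cap\cC$ satisfies
\begin{equation}
m_S^{1/r}\big(1+\omega_{B,S}^{1/6}\big)\leq2\bar\mu_B(1+\bar\omega_{B,S})^{1/3}.
\label{eq:localrate}
\end{equation}
Some $S\in B\cap\cC$ has $m_S\geq\bar\mu_B^r$. For this set,~\eqref{eq:p} and~\eqref{eq:power} give
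\[
q_S\geq\frac{\mu_B^{\rho-r}m_S^{(r+1)/r}}{eVW}\geq\frac{\bar\mu_B^{\rho+1}}{eVW}.
\]
Therefore,
\begin{equation}
\bar\mu_B\leq\Big(eVW\max_{S\in\cC}P_S\Big)^\beta .
\label{eq:localnorm}
\end{equation}
We also note that $(eV)^\beta=e$, $V^\beta\geq e^{6/7}$, and $\beta\leq1/7$.

\paragraph*{Summation over Scales}
First consider the sets with $P_S>V/W$. Apply~\eqref{eq:localrate} and~\eqref{eq:localnorm} with $\cC=\{S\}$, for which $\bar\omega_{B,S}=V$. These sets contribute to $Q^*$ at most
\[
\cO(V^{1/3})\sum_{S:\,P_S>V/W}q_S\,W\,(WP_S)^{\beta-1}=\cO(WV^{1/3+\beta-1})=\cO(W).
\]

For $k\geq0$, let $s_k:=V^{1-k/4}/W$ and $\cC_k:=\{S:s_{k+1}<P_S\leq s_k\}$. With $\cC=\cC_k$,~\eqref{eq:localnorm} gives $\bar\mu_B\leq(eV^{2-k/4})^\beta\leq e^{2-k/5}$. By~\eqref{eq:localrate} and H\"older's inequality, the contribution of $\cC_k$ is at most
\begin{equation}
\frac{8e^{2-k/5}}{V}\sum_B\sum_{S\in B\cap\cC_k}\phi_S(1+\bar\omega_{B,S})^{1/3}
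\leq16e^{2-k/5}\sum_B\Big(\frac1V\sum_{S\in B\cap\cC_k}\phi_S^{3/2}\Big)^{2/3}.
\label{eq:scale}
\end{equation}
Each summand on the right is at most one. By Hoeffding's inequality, the number of blocks belonging to noncentral sets is at most $2V2^Ve^{-\sqrt V/2}=\cO(W)$.

For the stars, let $\cA$ consist of the central sets $S\in\cC_k$ with $\phi_S>V^{-1/2}$. Each such set has $q_S>V^{-3/4}s_k$. A central superset of a central set $S$ has at most $h$ additional elements, so its mass is counted in $P_S\leq s_k$. Hence every member of $\cA$ has at most $V^{3/4}$ proper supersets in $\cA$. Central sets have size at most $3V/4$, so Lemma~\ref{lem:star} applies. The summand for the star of $R$ is at most
\[
\big(V^{-3/4}+d_\cA(R)\big)^{2/3}\leq V^{-1/2}+d_\cA(R)^{2/3}.
\]
These bounds sum to $2^V/\sqrt V+\cO(W)=\cO(W)$. Thus,~\eqref{eq:scale} is $\cO(e^{-k/5}W)$, and summing over $k$ proves $Q^*=\cO(W)$.

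\paragraph*{Overall Regret}
Lemma~\ref{lem:potential} now gives
\[
\regret(T)\leq22D+\cO(rWT/D)=\cO\Big(\sqrt{TW\log(1+n)}\Big).
\]
For the lower bound, each instance used to prove~\eqref{eq:basic} has at most $n$ predictors on any feature set. When $T\geq W^3\log(1+n)$, the minimum in~\eqref{eq:basic} equals $\sqrt{TW\log(1+n)}$.\qed

\end{document}
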